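# Sharp Calibration of Soft-Dice Under Arbitrary Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much Dice can be lost when a near-minimizer of soft-Dice is converted to a hard segmentation. Nordström, Hult, Maki and Löfman proved that the loss tends to zero along relatively compact minimizing sequences, for one structure and a deterministic soft label. First, the exact calibration function in their setting is computed, which gives a linear rate without compactness. Then the label is allowed to have any distribution. For one structure, it is shown that thresholding at the level that preserves the predicted volume turns a soft-Dice regret $\varepsilon$ into an expected Dice regret of at most $\sqrt{2\varepsilon}$. No deterministic rule improves the exponent or the constant. For $K$ mutually exclusive structures, the optimal rate is shown to be $\min\{\sqrt{K\varepsilon},\varepsilon^{2/5}\}$, up to absolute constants.

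## 1. Introduction

Segmentation models for medical images are commonly trained with the soft-Dice loss and evaluated with the Dice metric. Between the two stages, the soft output is converted to a hard segmentation, usually by a fixed threshold or an argmax. The procedure is justified if a nearly optimal loss forces a nearly optimal metric, a property known as calibration.

Annotators disagree, so calibration has to be understood for noisy labels. Nordström, Hult, Maki and Löfman [13] represent the noise by its pixel-wise marginals. Their Theorem 3 states that if a relatively compact sequence approaches optimal soft-Dice, then thresholding it at any fixed level gives a sequence that approaches optimal Dice.

That theorem leaves three questions open. It gives no rate, so it says nothing about a model that is only close to optimal. It replaces the label by its marginals, which reproduces the expected score when the label volume is constant, but not in general. Finally, it treats one structure, whereas many models segment several structures that compete for the same voxels. All three questions are answered here, with matching lower bounds.

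**Contributions:** The calibration theorem of [13] is replaced by an exact inequality that needs no compactness. Calibration is extended to expected Dice under every label distribution, using a volume-matched threshold with an optimal regret bound. The optimal rate is determined jointly in the regret and the number of structures.

## 2. Related work

Optimal segmentations for Dice with soft labels were characterized in [12], following work on $\mathrm F_1$ thresholds [8]. The corresponding theory for soft-Dice is in [13], and its relation to cross-entropy is developed in [14]. The volume bias of expected soft-Dice was studied in [3]. Recently, [9] described the stationary points of cross-entropy plus soft-Dice by a formula that is exact for constant label volume.

Calibration functions in classification go back to [2]. Linear-fractional metrics are treated in [1, 7], and the proof of Theorem 1 starts from the same linearization of the ratio as [7].

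For expected Dice, a basic observation of [5, 15] is that the score becomes linear once the predicted volume is fixed. It is used throughout this paper. Thresholding the marginals can be suboptimal under label dependence [15]. A consistent ranking method for conditionally independent labels was given in [4]. It was adapted to local dependence in [16], where the consistency of soft-Dice is listed as unknown. Under arbitrary dependence, convex calibrated surrogates exist with a number of outputs quadratic in the number of voxels [18], and this order is necessary [17]. Soft-Dice is not convex and has one output per voxel.

The conversion rules below have classical origins. The volume-matched threshold, applied to the marginals of a random set, is the Vorob'ev expectation [11]. Replacing fractional values by a partition with the same integrals is purification [6], and Lemma 1 uses systematic sampling [10]. The contribution here is the regret bounds and their optimality.

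## 3. Preliminaries

### 3.1. Notation

As in [13], the domain is $\Omega=[0,1]^n$ with Lebesgue measure $\lambda$. The measurable functions with values in $\{0,1\}$ form $\mathcal S$, and those with values in $[0,1]$ form $\mathcal M$. Integrals are taken with respect to $\lambda$, $\|\cdot\|$ is the $L_1$-norm, and $I_A$ is the indicator of $A$. Null sets are ignored.

For $K\ge1$ structures, $\mathcal M_K$ consists of the tuples $c=(c_0,\dots,c_K)$ of elements of $\mathcal M$ with $\sum_kc_k=1$. Class $0$ is the background. The hard tuples form $\mathcal S_K$. When $K=1$, a tuple is identified with $c_1$.

A *noisy label* is a jointly measurable random field $L$ with values in $\mathcal M_K$. It is *hard* if its values lie in $\mathcal S_K$. Nothing else is assumed about its distribution.

### 3.2. Dice and soft-Dice

**Definition 1.** For $m,c\in\mathcal M$, and with $0/0=0$, let
$$\mathrm D_m(c)=\frac{2\int cm}{\|c\|+\|m\|},\qquad \mathrm{SD}_m(c)=1-\mathrm D_m(c).$$

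**Definition 2.** For a noisy label $L$ and $c\in\mathcal M_K$, the expected mean Dice and the regret are
$$\bar{\mathrm D}_L(c)=\frac1K\sum_{k=1}^K\mathbb E[\mathrm D_{L_k}(c_k)],\qquad \mathrm R_L(c)=\sup_{c'\in\mathcal M_K}\bar{\mathrm D}_L(c')-\bar{\mathrm D}_L(c).$$

Thus $\mathrm R_L(c)$ is the excess expected soft-Dice loss. The upper bound in Theorem 3 shows that the supremum is unchanged if it is taken over $\mathcal S_K$. For hard $s$, therefore, $\mathrm R_L(s)$ is the usual Dice regret. The setting of [13] is $K=1$ with a deterministic label $L=m$, and the regret is then written $\mathrm R_m$.

### 3.3. Problem description

A *rule* is any map $T:\mathcal M_K\to\mathcal S_K$. It sees the prediction but not the label distribution. Its worst-case regret is
$$\Delta_T(\varepsilon)=\sup\{\mathrm R_L(Tc):\ L\text{ hard},\ c\in\mathcal M_K,\ \mathrm R_L(c)\le\varepsilon\}.$$
The rule is *consistent* if $\Delta_T(0)=0$. Any rule that has a regret bound tending to zero with $\varepsilon$ is consistent. Besides fixed thresholds, two rules are studied.

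**Definition 3.** For $c\in\mathcal M$, choose $a\in[0,1]$ with $\lambda(c>a)\le\|c\|\le\lambda(c\ge a)$. The *volume-matched threshold* $T_{\rm vol}c$ is the indicator of a set of measure $\|c\|$ that contains $\{c>a\}$ and is contained in $\{c\ge a\}$.

**Definition 4.** For $c\in\mathcal M_K$, two points lie in the same *cell* if, for each $k$, their values of $c_k$ are both zero or belong to the same interval $(2^{-i-1},2^{-i}]$, $i=0,1,\dots$. The *dyadic rule* $T_{\rm dy}$ cuts each cell $Q$ into pieces of measures $\int_Qc_0,\dots,\int_Qc_K$ and assigns piece $k$ to class $k$.

The sets in both definitions can be obtained by cutting along the first coordinate. The results hold for any other choice as well.

## 4. Main results

The first theorem concerns the setting of [13]. The other two allow arbitrary noise. Proofs are given in the Supplementary Material.

**Theorem 1.** *Let $m\in\mathcal M$ have $d=\sup_{s\in\mathcal S}\mathrm D_m(s)>0$. Let $a\in(0,1)$ and $\kappa=d+2a(1-d)$. For any $c\in\mathcal M$, with $r=d-\mathrm D_m(I_{[a,1]}\circ c)$,*
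$$\mathrm{SD}_m(c)-\inf_{c'\in\mathcal M}\mathrm{SD}_m(c')\ \ge\ \psi_{a,d}(r):=\min\left\{\frac{(1-a)dr}{\kappa+ar},\ \frac{ad^2r}{\kappa(d-r)+adr}\right\}.\tag{1}$$
*For every $a\in(0,1)$, $d\in(0,1]$ and $r\in[0,d]$, the number $\psi_{a,d}(r)$ is the infimum of the left side over all pairs $(m,c)$ with these values of $d$ and $r$.*

Since $\psi_{a,d}(r)\ge\min\{a,1-a\}\,dr/3$, Theorem 3 of [13] holds for all sequences, with a linear rate. For the usual threshold, the exact function is $\psi_{1/2,d}(r)=dr/(2+r)$.

**Theorem 2.** *Let $K=1$. For any noisy label $L$ and any $c\in\mathcal M$,*
$$\mathrm R_L(T_{\rm vol}c)\le\sqrt{2\,\mathrm R_L(c)}.\tag{2}$$
*Conversely, every consistent rule $T$ satisfies*
$$\Delta_T(\varepsilon)\ge\big(1-(8\varepsilon)^{1/4}\big)\sqrt{2\varepsilon},\qquad 0<\varepsilon<1/8.\tag{3}$$

The bound (2) involves neither the size of the structure, the dependence between sites, nor the variance of the label volume. By (3), its exponent and constant are optimal among all rules, including those that are not thresholds.

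**Theorem 3.** *Let $K\ge1$ and $\Gamma_K(\varepsilon)=\min\{\sqrt{K\varepsilon},\varepsilon^{2/5}\}$. For any noisy label $L$ and any $c\in\mathcal M_K$,*
$$\mathrm R_L(T_{\rm dy}c)\le28\,\Gamma_K(\mathrm R_L(c)).\tag{4}$$
*Conversely, every consistent rule $T$ satisfies*
$$\Delta_T(\varepsilon)\ge\Gamma_K(\varepsilon)/700,\qquad0<\varepsilon\le1.\tag{5}$$

The cost of additional structures therefore grows like $\sqrt K$ until $K$ reaches $\varepsilon^{-1/5}$, and then stops growing. The best exponent that holds uniformly in $K$ is exactly $2/5$.

## 5. Implications

For every label distribution, every sequence approaching optimal expected soft-Dice approaches optimal expected Dice after applying $T_{\rm dy}$, or $T_{\rm vol}$ when $K=1$. Some change from the usual conversion is unavoidable. Lemma 2 shows that a consistent rule must preserve all predicted volumes whenever each structure is predicted with certainty on a set of positive measure. Fixed thresholds and the argmax do not do this.

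The bounds are concave and independent of the distribution, so they can be averaged over images. Let $\varepsilon(X)$ and $r(X)$ be a model's regrets before and after conversion, under the conditional label distribution given the image $X$. If these are measurable, Jensen's inequality gives
$$\mathbb E[r(X)]\le\sqrt{2\,\mathbb E[\varepsilon(X)]}\quad\text{for }T_{\rm vol},\qquad \mathbb E[r(X)]\le28\,\Gamma_K(\mathbb E[\varepsilon(X)])\quad\text{for }T_{\rm dy}.$$

Theorem 2 also gives a simple rule on a grid of equal voxels. Let $c$ be constant on voxels, let $\nu>0$ be the sum of its voxel values, and let $s'$ consist of the $\lceil\nu\rceil$ voxels with the highest values. One choice of $s=T_{\rm vol}c$ is obtained by removing part of the last voxel from $s'$. Hence $\mathrm D_m(s')\ge(\nu/\lceil\nu\rceil)\mathrm D_m(s)$ for every $m$, and
$$\mathrm R_L(s')\le\sqrt{2\,\mathrm R_L(c)}+1/\lceil\nu\rceil.$$
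If the label is constant on voxels, averaging a prediction over voxels preserves its score. In that case $\mathrm R_L(c)$ is also the soft-Dice regret of the discretized problem.

## 6. Conclusion

The calibration of soft-Dice has been made exact for deterministic soft labels and extended to arbitrary label noise and any number of structures. Under arbitrary noise, the conversion to a hard segmentation should preserve the predicted volumes. The optimal bound is then asymptotic to $\sqrt{2\varepsilon}$ for one structure and has order $\min\{\sqrt{K\varepsilon},\varepsilon^{2/5}\}$ in general.

**Limitations:** (1) Regret is measured against all soft segmentations, not against a particular network class, and no experiments are reported. (2) The dyadic rule may split many voxels, so Theorem 3 is a statement about the continuous domain. Its constants have not been optimized. (3) The lower bounds concern deterministic rules. For a step function $c$, the construction in Lemma 1 gives a random hard segmentation whose mean regret equals that of $c$.

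# Supplementary Material

## A. Proofs

Two facts are used repeatedly. First, $\mathrm R_L$ is nonnegative, and it is affine on the set of predictions with given volumes. Second, Dice is unchanged when $\lambda$ is multiplied by a constant. In the examples, $\lambda$ is tacitly replaced by a large multiple, so that disjoint sets of the stated measures fit in $\Omega$.

### A.1. Proof of Theorem 1

The ratio is first linearized. The bound is then reduced to a pointwise inequality, and two examples show that it is exact.

**Part 1, linearization.** For $c\in\mathcal M$ and $t\in\mathbb R$,
$$(\|c\|+\|m\|)(\mathrm D_m(c)-t)=\int(2m-t)c-t\|m\|.\tag{6}$$
Take $t=d$. The supremum of the left side over $\mathcal S$ is zero. The right side is maximized over $\mathcal M$ by the hard segmentation $I_{\{2m>d\}}$. Therefore
$$\int(2m-d)_+=d\|m\|,\tag{7}$$
and $\sup_{\mathcal M}\mathrm D_m=d$. Conversely, if $\|m\|>0$, any number $d$ satisfying (7) is the optimal value, by (6). Combining the two identities gives
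$$\mathrm R_m(c)=\frac{\int(2m-d)_+(1-c)+\int(d-2m)_+c}{\|c\|+\|m\|}.\tag{8}$$

**Part 2, the bound.** The case $r=0$ is trivial, so assume $r>0$. Put $s=I_{[a,1]}\circ c$ and $\varepsilon=\psi_{a,d}(r)\in(0,d)$. Define
$$x=d-\varepsilon,\quad y=d-r,\quad\theta=\frac{2a\varepsilon}d,\quad\beta=\frac{\kappa\varepsilon}{dr},\quad\alpha=1-\beta-\theta.$$
Then $\alpha d+\beta y+\theta=d-\beta r+\theta(1-d)=x$. Consider
$$F=\alpha(2m-d)_++\beta(2m-y)s+\theta m-(2m-x)c.$$
By (7), and by (6) for $s$ with $t=y$,
$$\int F=x\|m\|-\int(2m-x)c.$$
If $F\ge0$ pointwise, then (6) gives $\mathrm D_m(c)\le x$, which is (1).

For fixed values of $s$ and $c$, the expression $F$ is affine in $m$ on $[0,d/2]$ and on $[d/2,1]$. Only $m\in\{0,d/2,1\}$ need be checked. The value of $c$ lies in $[0,a]$ if $s=0$ and in $[a,1]$ if $s=1$. The minimum over $c$ is at the left endpoint when $m=0$, and at the right endpoint in the other two cases. The six minima are:

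| | $s=0$ | $s=1$ |
|---|---|---|
| $m=0$ | $0$ | $ad-\varepsilon\,\dfrac{\kappa(d-r)+adr}{dr}$ |
| $m=d/2$ | $0$ | $\varepsilon(\kappa/d+a-1)$ |
| $m=1$ | $(2-d)\Big(1-a-\varepsilon\,\dfrac{\kappa+ar}{dr}\Big)$ | $0$ |

All are nonnegative, by the definition of $\varepsilon$ and because $\kappa\ge d$.

**Part 3, sharpness.** Take disjoint sets $A$ and $E$ with
$$\lambda(A)=d^2,\qquad\lambda(E)=4(1-d),\qquad m=I_A+\tfrac d2I_E.\tag{9}$$
Then $\|m\|=d(2-d)$ and (7) holds, so the optimal value is $d$. Let $0<a'<a$.

For the first example, take $B\subset A$ of measure $b=2dr/(2-d+r)\le d^2$, and let $c=I_{A\setminus B}+a'I_{B\cup E}$. By (8), the thresholded segmentation has regret $(2-d)b/(2d-b)=r$. As $a'\uparrow a$,
$$\mathrm R_m(c)\to\frac{(1-a)(2-d)b}{2\kappa-(1-a)b}=\frac{(1-a)dr}{\kappa+ar}.$$

For the second example, assume $r<d$. Take $Z$ disjoint from $A\cup E$, of measure $z=2dr/(d-r)$, and let $c=I_A+a'I_E+aI_Z$. The thresholded segmentation has regret $dz/(2d+z)=r$, and
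$$\mathrm R_m(c)\to\frac{adz}{2\kappa+az}=\frac{ad^2r}{\kappa(d-r)+adr}.$$
When $r=d$, the first term in (1) is the smaller one, so the first example suffices. ∎

### A.2. Proof of Theorem 2

The upper bound follows from two complementary estimates. The lower bound rests on two lemmas, which are stated for general $K$ for later use.

**Part 1, upper bound.** Let $s=T_{\rm vol}c$, with threshold $a$. Write $v=\|c\|=\|s\|$, $\varepsilon=\mathrm R_L(c)$, $r=\mathrm R_L(s)$ and $\eta=\min\{a,1-a\}$.

The function $c'=(c-\eta s)/(1-\eta)$ belongs to $\mathcal M$, since $c\ge\eta$ where $s=1$ and $c\le1-\eta$ where $s=0$. Its volume is $v$. Hence
$$\varepsilon=\eta r+(1-\eta)\mathrm R_L(c')\ge\eta r.\tag{10}$$

Next, fix an outcome of $L$ and put $\xi=\int(1-s)cL$. Then $\xi\le a\|L\|$. Equality of the volumes also gives
$$\xi\le\int(1-s)c=\int s(1-c)\le(1-a)v.$$
Consequently,
$$\int(c-s)L\le\xi=(1-a)\xi+a\xi\le a(1-a)(\|L\|+v).$$
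Thus $\mathrm D_L(c)-\mathrm D_L(s)\le2a(1-a)$ for every outcome. Taking expectations yields
$$r-\varepsilon\le2\eta(1-\eta).\tag{11}$$

If $\eta\ge r/2$, then (10) gives $\varepsilon\ge r^2/2$. Otherwise $\eta<r/2\le1/2$, and (11) gives $\varepsilon\ge r-r(1-r/2)=r^2/2$. This proves (2).

**Part 2, hard labels.** A step function means a measurable function with finitely many values.

**Lemma 1.** *If $L$ has finitely many outcomes, each a step function, then there is a hard noisy label $L'$ with $\bar{\mathrm D}_{L'}=\bar{\mathrm D}_L$.*

*Proof.* By mixing, it suffices to treat one outcome $m$. On each level set $P$ of $m$ of positive measure, define
$$u(\omega)=\lambda(\{\omega'\in P:\omega'_1\le\omega_1\})/\lambda(P).$$
Under normalized measure on $P$, this function is uniform on $[0,1]$. Divide $[0,1)$ into consecutive intervals whose lengths are the values of $m_0,\dots,m_K$ on $P$. Draw $U$ uniformly from $[0,1]$, and assign $\omega$ to class $k$ if $u(\omega)+U\bmod1$ lies in interval $k$. Then $\|L'_k\|=\|m_k\|$ for every outcome, and $\mathbb E[L'_k]=m_k$. Hence $\mathbb E[\mathrm D_{L'_k}]=\mathrm D_{m_k}$. ∎

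**Part 3, consistent rules preserve volume.**

**Lemma 2.** *Let $T$ be consistent and $c\in\mathcal M_K$. Put $C_k=\{c_k=1\}$ and $S_k=\{c_k>0\}$, and assume $\lambda(C_k)>0$ for all $k\ge1$. Then $s=Tc$ satisfies*
$$\|s_k\|=\|c_k\|,\qquad I_{C_k}\le s_k\le I_{S_k},\qquad k=1,\dots,K.$$

*Proof.* Fix $k\ge1$ and let $\gamma=\lambda(C_k)$. Consider two labels that contain only class $k$ and background, with $k$th components $\frac{\gamma}{2\lambda(S_k)}I_{S_k}$ and $I_{C_k}$. Under a mixture of them, the expected Dice of a component $c'_k$ of volume $x$ is
$$\frac{\alpha\int_{S_k}c'_k}{x+\gamma/2}+\frac{\beta\int_{C_k}c'_k}{x+\gamma}\ \le\ f(x):=\frac{\alpha x}{x+\gamma/2}+\frac{\beta\gamma}{x+\gamma}.$$
Here $\alpha,\beta>0$, and the mixing probability can be chosen to give $\beta/\alpha$ any positive value. Equality holds exactly when $I_{C_k}\le c'_k\le I_{S_k}$. Moreover,
$$f'(x)=\frac{\gamma}{(x+\gamma)^2}\left[\frac\alpha2\Big(\frac{x+\gamma}{x+\gamma/2}\Big)^2-\beta\right].$$
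The bracket is strictly decreasing. Choose $\beta/\alpha$ so that it vanishes at $x=\|c_k\|$. The maximizers of the score of class $k$ are then exactly the functions of volume $\|c_k\|$ lying between $I_{C_k}$ and $I_{S_k}$.

Now mix these distributions uniformly over $k$ and apply Lemma 1. An absent class scores zero, so the resulting objective is a positive multiple of the sum of the $K$ scores above. The prediction $c$ maximizes all of them simultaneously. By consistency, so does $Tc$. ∎

**Part 4, lower bound.** Let $d=(8\varepsilon)^{1/4}<1$ and $b=(1-d)d^2$. Take disjoint sets $C$ and $G$ of measures $d^2-b>0$ and $4(1-d)+b$. Put
$$\eta=b/\lambda(G),\qquad c=I_C+(1-\eta)I_G.$$
By Lemma 2, $Tc$ is the indicator of $C\cup(G\setminus B)$ for some $B\subset G$ of measure $b$. Define $m$ by (9), with $A=C\cup B$ and $E=G\setminus B$. Since $\|c\|+\|m\|=\|Tc\|+\|m\|=4-2d-b$, formula (8) gives
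$$\mathrm R_m(Tc)=\frac{(2-d)b}{4-2d-b}\in\Big[\frac b2,\ \frac b{2(1-d)}\Big],\qquad \mathrm R_m(c)=\eta\,\mathrm R_m(Tc)\le\frac{b^2}{8(1-d)^2}=\varepsilon.$$
Lemma 1 replaces $m$ by a hard noisy label. Therefore $\Delta_T(\varepsilon)\ge b/2=(1-d)\sqrt{2\varepsilon}$. ∎

### A.3. Proof of Theorem 3

Parts 1–3 prove the square-root bound by comparison with predictions of the same volumes. Parts 4 and 5 also vary the volumes, which gives the exponent $2/5$. Parts 6 and 7 prove the lower bound.

**Part 1, averaging over cells.** Let $s=T_{\rm dy}c$, and let $\bar c$ be the average of $c$ on each of the countably many cells. Then $\bar c\le2c$ coordinatewise. Thus $2c-\bar c$ belongs to $\mathcal M_K$ and has the same volumes as $c$. Affinity gives $\mathrm R_L(\bar c)\le2\mathrm R_L(c)$.

It therefore suffices to prove the following statement. Suppose that $c$ is constant on each cell $Q$, that $\int_Qs_k=\int_Qc_k$ for all $Q$ and $k$, and that $\mathrm R_L(c)\le\varepsilon$ with $\varepsilon>0$. Then
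$$\mathrm R_L(s)\le\min\{9\sqrt{K\varepsilon},\,21\varepsilon^{2/5}\}.\tag{12}$$
This implies (4), since $9\sqrt2$ and $21\cdot2^{2/5}$ are less than $28$. Zero regret is covered by letting $\varepsilon\downarrow0$. As regrets are at most one, it may be assumed that $\varepsilon^{2/5}\le2/3$.

**Part 2, a local expression for the regret.** Let $v_k=\|c_k\|$ and $J=\{k:v_k>0\}$. Classes outside $J$ occur in neither $c$ nor $s$, and they are omitted from all sums through Part 5. Set $w_0=0$ and
$$w_k=\frac2K\,\mathbb E\Big[\frac{L_k}{v_k+\|L_k\|}\Big],\qquad k\in J\setminus\{0\}.$$
Then $\bar{\mathrm D}_L(c')=\int c'\cdot w$ whenever $c'$ has volume vector $v$. Also,
$$0\le w_k\le\frac2{Kv_k},\qquad\sum_k\int w_k\le2.\tag{13}$$

For a probability vector $v'$ on $J$, let $\Phi(v')$ be the supremum of $\int c'\cdot w$ over predictions with volumes $v'$. This function is finite and concave, and $v$ lies in the relative interior of its domain. Hence there is $\tau\in\mathbb R^J$ with $\Phi(v')\le\Phi(v)+\tau\cdot(v'-v)$ for all $v'$. By adding a constant, arrange that $\min_k\tau_k=0$. Applying the inequality to a segmentation that selects a maximizer of $w_k-\tau_k$ at every point gives
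$$\int\max_k(w_k-\tau_k)+\tau\cdot v\le\Phi(v)\le\sup\bar{\mathrm D}_L.$$
Let $\varepsilon_0\ge0$ be the difference between the last and first expressions. Define
$$\phi=\varepsilon_0+\max_k(w_k-\tau_k),\qquad g_k=\phi+\tau_k-w_k.$$
These functions are bounded, and
$$\phi,\ \tau_k,\ g_k\ge0,\qquad\phi+\tau_k=g_k+w_k.\tag{14}$$
Since $\lambda(\Omega)=1$, every $c'$ with volumes $v$ satisfies
$$\mathrm R_L(c')=\int c'\cdot g.\tag{15}$$
In particular, $\int c\cdot g\le\varepsilon$.

**Part 3, the square-root bound.** Fix $\eta,\theta>0$ and put
$$c_k^\circ=c_kI_{\{c_k\le\eta\}},\qquad\delta_k=\int c_k^\circ,\qquad q=\sum_kc_k^\circ.$$
Let $B$ be the set where $s$ selects a class $k$ with $c_k\le\eta$. It occupies the fraction $q$ of each cell. Let
$$H=B\cap\{q>\theta\},\qquad X=\int_H\phi.$$

Outside $B$ one has $s\le c/\eta$, so this region contributes at most $\varepsilon/\eta$ to $\int s\cdot g$. On $B$ one has $s\cdot g\le s\cdot\tau+\phi$. By (13) and (14),
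$$\int_Bs\cdot\tau=\sum_k\tau_k\delta_k\le\int c^\circ\cdot(g+w)\le\varepsilon+2\eta.$$
The same relations give $\phi\le c\cdot g+2h$, where $h=K^{-1}\sum_{k\ge1}c_k/v_k$. The function $h$ is constant on cells and has integral at most one. Therefore
$$\int_{B\setminus H}\phi\le\varepsilon+2\int_{\{q\le\theta\}}qh\le\varepsilon+2\theta.$$
Adding the contributions gives
$$\mathrm R_L(s)\le\varepsilon/\eta+2\varepsilon+2\eta+2\theta+X.\tag{16}$$
For $\eta=\sqrt{\varepsilon/K}$ and $\theta=(K+1)\eta$, the set $H$ is empty. Then (16) yields $\mathrm R_L(s)\le9\sqrt{K\varepsilon}$.

**Part 4, a competitor with smaller volumes.** Now take $\eta=\varepsilon^{3/5}$ and $\theta=\varepsilon^{2/5}\le2/3$. On $\{q>\theta\}$, define the probability vector $p=c^\circ/q$ and set
$$\tilde c=c+\tfrac12(I_B-q)(p-c).$$
Set $\tilde c=c$ elsewhere. The coordinates of $\tilde c$ sum to one. Its volume vector is $v$, because $I_B-q$ integrates to zero on each cell. Explicitly,
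$$\tilde c=\tfrac{1+q}2c+\tfrac{1-q}2p\ \text{ on }H,\qquad\tilde c=(1+\tfrac q2)c-\tfrac12c^\circ\ \text{ on }\{q>\theta\}\setminus B.$$
Using $c^\circ\le c$ and $p\le c/\theta$, one obtains $c^\circ/2\le\tilde c\le c/\theta$ everywhere, and
$$\tilde c-\tfrac12c^\circ\ge\tfrac12(q^2+1-q)\,p\ge\tfrac38p\quad\text{on }H.\tag{17}$$
Thus $\tilde c\in\mathcal M_K$, and (15) gives $\mathrm R_L(\tilde c)\le\varepsilon/\theta=\eta$.

Let $c'_k=\tilde c_k-c_k^\circ/2$ for $k\ge1$, and give the removed mass to the background. Then $c'\in\mathcal M_K$ and $\|c'_k\|=v_k-\delta_k/2$ for $k\ge1$. Define
$$u_k=\frac2K\,\mathbb E\Big[\frac{L_k}{(v_k+\|L_k\|)^2}\Big],\qquad Z=\sum_{k\ge1}\delta_k\int_Hp_ku_k.$$
The inequality $(z-t)^{-1}\ge z^{-1}+tz^{-2}$ for $0\le t<z$, together with (13) and (17), gives
$$\bar{\mathrm D}_L(c')\ge\sum_{k\ge1}\int c'_k\Big(w_k+\frac{\delta_k}2u_k\Big)\ge\bar{\mathrm D}_L(\tilde c)-\eta+\frac3{16}Z.$$
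The left side is at most $\bar{\mathrm D}_L(\tilde c)+\mathrm R_L(\tilde c)$. Hence
$$Z\le\tfrac{32}3\eta.\tag{18}$$

**Part 5, the exponent $2/5$.** Put $\hat w_k=\min\{w_k,\phi\}$. By (14), $\phi\le g_k+\hat w_k$. Averaging with the weights $p_k\le c_k/\theta$ gives
$$X\le\eta+Y,\qquad Y=\sum_{k\ge1}\int_Hp_k\hat w_k.$$
Classes with $\delta_k=0$ contribute nothing and are omitted below.

Let $m_k=\mathbb E[L_k]$. Cauchy–Schwarz gives $w_k^2\le(2/K)m_ku_k$, and therefore
$$\hat w_k^3\le w_k^2\phi\le(\delta_ku_k)\cdot\frac2{K\delta_k}\cdot(m_k\phi).$$
Apply Hölder's inequality with three equal exponents to the measure $p_k\,d\lambda$ on pairs $(k,\omega)$ with $k\ge1$ and $\omega\in H$. This gives
$$Y^3\le Z\cdot\Big(\sum_{k\ge1}\frac2{K\delta_k}\int_Hp_k\Big)\cdot\Big(\int_H\phi\sum_{k\ge1}p_km_k\Big).$$
The second factor is at most $2$, since $\int_Hp_k=\int_{\{q>\theta\}}qp_k\le\delta_k$. The third is at most $(\eta/\theta)X$, since $p_k\le\eta/\theta$ and $\sum_km_k\le1$. This is where the mutual exclusivity of the labels is used. By (18),
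$$Y^3\le\frac{64}3\,\frac{\eta^2}{\theta}\,X=\frac{64}3\,\varepsilon^{4/5}X.$$
Either $X\le2\eta$, or $X\le2Y$ and so $X^2\le\frac{512}3\varepsilon^{4/5}$. In both cases $X\le14\varepsilon^{2/5}$. Substitution in (16) gives $\mathrm R_L(s)\le21\varepsilon^{2/5}$. This proves (12), and hence (4).

**Part 6, the prediction for the lower bound.** If $K=1$, applying (3) at $\varepsilon/128$ gives $\Delta_T(\varepsilon)\ge\sqrt\varepsilon/16$, which suffices. Assume $K\ge2$, and introduce new parameters
$$N=\min\{\lfloor K/2\rfloor,\lfloor\varepsilon^{-1/5}\rfloor\},\quad M=\Big\lfloor\frac K{2N}\Big\rfloor,\quad q=\tfrac12\sqrt{N\varepsilon},\quad\eta=\frac qN.$$
They satisfy
$$q\le\frac1{2N^2},\qquad\frac K4\le MN\le\frac K2,\qquad N\ge\tfrac13\min\{K,\varepsilon^{-1/5}\}.\tag{19}$$

Form $M$ blocks of foreground classes, each with $N$ *major* and $N$ *minor* classes. Some classes may be left over. Define $c$ using the following pairwise disjoint sets.

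- Each major class $j$ has a set $F_j$ of measure $1$. On it, $c_j=1-q$, and $c_k=\eta$ for each minor class $k$ in the same block.
- Each foreground class $k$ has a set $C_k$ on which $c_k=1$. Its measure $\gamma_k$ is $1-q$ for major classes, $q$ for minor classes and $1$ for leftover classes.
- Each class $k$ in a block has a padding set $P_k$ of measure $16/\varepsilon$. On these sets, and on the rest of $\Omega$, put $c_0=1$.

From now on, $k$ ranges over the classes in blocks. Each has volume $v_k=2\gamma_k$. Write $S_k=\{c_k>0\}$.

Let $T$ be consistent and $s=Tc$. By Lemma 2, for each minor class $k$ the set $B_k=\{s_k=1\}\setminus C_k$ has measure $q$ and lies in the union of the sets $F_j$ of its block. Put $B_k=\emptyset$ for major classes, and define
$$B=\bigcup_kB_k,\qquad G_k=(B\cap S_k)\setminus B_k.$$
Then $\lambda(B)=MNq$ and $\lambda(G_k)\le Nq$. Each point of $B$ lies in $G_k$ for all classes that $c$ uses there, except the minor class selected by $s$. Consequently,
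$$\sum_ks_kI_{G_k}=0,\qquad\sum_kc_kI_{G_k}=(1-\eta)I_B,\qquad\sum_kc'_kI_{G_k}\le I_B\quad(c'\in\mathcal M_K).\tag{20}$$

**Part 7, the label for the lower bound.** The label will reward class $k$ on $G_k$, while leaving almost nothing to gain from changing volumes. Let $\ell_k=4\gamma_k$ for major classes and $\ell_k=4/N$ for minor classes. Put
$$\alpha_k=\frac{(v_k+\gamma_k)^2}{\ell_k-\gamma_k},\qquad\beta_k=\frac{(v_k+\ell_k)^2}{\ell_k-\gamma_k}.$$
Partial fractions give, for $x\ge0$,
$$\chi_k(x):=\frac{\beta_k}{x+\ell_k}-\frac{\alpha_k}{x+\gamma_k}=1-\frac{(x-v_k)^2}{(x+\gamma_k)(x+\ell_k)}\le1,\tag{21}$$
with equality at $x=v_k$. Start with the two soft labels
$$m_k=\frac{\alpha_k}{24}I_{S_k\setminus G_k},\qquad m'_k=\frac{\beta_k}{24}I_{C_k\cup G_k}.$$

For a major class, $\alpha_k=3\gamma_k$, $\beta_k=12\gamma_k$ and $\lambda(S_k)\le2$. For a minor class, (19) gives
$$\alpha_k\le3Nq^2,\qquad\beta_k\le12/N,\qquad\lambda(S_k)\le2N,\qquad\lambda(C_k\cup G_k)\le1.$$
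In both cases $\|m_k\|\le\gamma_k$ and $\|m'_k\|\le\ell_k$. For minor classes, the first of these inequalities uses $N^2q\le1/2$.

At most one major class and $N$ minor classes are present at any point. Since $\alpha_k\le\beta_k$, the components of either label sum to at most $(12+N\cdot12/N)/24=1$.

Add nonnegative constants on $P_k$ so that $\|m_k\|=\gamma_k$ and $\|m'_k\|=\ell_k$. These constants are at most $\varepsilon/4$, because $\gamma_k\le\ell_k\le4$. Leave the leftover classes empty, and give all remaining mass to the background. Let $L$ equal $m$ or $m'$ with probability $1/2$ each. By Lemma 1, there is a hard noisy label with the same expected scores.

For $c'\in\mathcal M_K$ and $x=\|c'_k\|$, the expected Dice of class $k$ is
$$\frac1{24}\left[\frac{\alpha_k\int_{S_k}c'_k}{x+\gamma_k}+\frac{\beta_k\int_{C_k}c'_k}{x+\ell_k}+\chi_k(x)\int_{G_k}c'_k\right]$$
plus a contribution from $P_k$. That contribution lies in $[0,\varepsilon/2]$ and vanishes for $c$ and $s$. The first two terms in the bracket sum to at most
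$$\frac{\alpha_kx}{x+\gamma_k}+\frac{\beta_k\gamma_k}{x+\ell_k}=\alpha_k+\gamma_k\chi_k(x).$$
By (21), the bracket is at most $\alpha_k+\gamma_k+\int_{G_k}c'_k$. Equality holds for $c$, and by Lemma 2 also for $s$.

Set
$$D_0=\frac1{24K}\sum_k(\alpha_k+\gamma_k),\qquad t=\frac{MNq}{24K}\in\Big[\frac q{96},\frac q{48}\Big].$$
Averaging over the classes and using (20) gives
$$\bar{\mathrm D}_L(s)=D_0,\qquad\bar{\mathrm D}_L(c)=D_0+(1-\eta)t,\qquad\sup\bar{\mathrm D}_L\le D_0+t+\varepsilon/2.$$
Therefore
$$\mathrm R_L(c)\le\eta t+\frac\varepsilon2\le\frac{\varepsilon}{192}+\frac\varepsilon2\le\varepsilon.$$
On the other hand, $\eta\le1/2$ and (19) give
$$\mathrm R_L(s)\ge(1-\eta)t\ge\frac{\sqrt{N\varepsilon}}{384}\ge\frac{\Gamma_K(\varepsilon)}{384\sqrt3}\ge\frac{\Gamma_K(\varepsilon)}{700}.$$
This proves (5). ∎
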